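\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\sinc}{\texttt{Sincronia}}

\begin{document}

\title{A short proof of the performance bound for\\ priority-based stochastic coflow scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coflows with random flow sizes, all present at time $0$, must cross a switch so that the expected weighted sum of their completion times is small. Brun and Prabhu showed that running \sinc{} on the mean sizes costs at most $4\alpha$ times the best order-based policy, where $\alpha$ compares the expected maximum port load with the maximum expected port load. We give a self-contained proof in half a page, with no linear program, no duality and no independence assumption. It requires only finite means, and it applies to every competing policy whose completion order on each port is fixed in advance, as is the case for order-based policies. One convexity lemma then recovers their upper bounds on $\alpha$, including the ratio $4(1+\sqrt{L}\,\sigma_{max}/\mu_{min})$ for $L$ ports and finite variances. An example shows that the restriction on the competitor cannot be dropped from the $4\alpha$ bound, even for greedy priority policies.
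\end{abstract}

\section{Introduction}
\label{sec:introduction}

A communication stage of a parallel application ends only when the last of its transfers does. Chowdhury and Stoica~\cite{CS12} called such a group of transfers a coflow. Minimizing the total weighted coflow completion time (CCT) on a switch is NP-hard even when all sizes are known~\cite{CZS14}. In that setting, $4$-approximations were given in~\cite{AKPY17,SG18,Sincronia}, and smaller ratios have since been obtained by iterated rounding~\cite{RS25,Cher26}. The \sinc{} algorithm of Agarwal \emph{et al.}~\cite{Sincronia} is attractive because it only has to output a priority order. It finds this order with the primal-dual method that Mastrolilli \emph{et al.}~\cite{MQSSU10} designed for the concurrent open shop.

Often only the distributions of the sizes are available. Mao \emph{et al.}~\cite{MAC18} treated the non-preemptive problem with a time-indexed relaxation. Brun and Prabhu~\cite{BP25} allowed preemption and analyzed the policy that gives \sinc{} the mean sizes as input. Their main result~\cite[Theorem~3]{BP25} is an approximation ratio of $4\alpha$ with respect to the best order-based policy; the parameter $\alpha$ is recalled in~\eqref{eq:alpha} below.

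Their proof, which is the only one we know of, goes through a linear program. They adapt the stochastic parallel inequalities of M\"ohring, Schulz and Uetz~\cite{MSU99} by an independence argument, and use them to define a relaxation with one constraint for each port and each set of coflows. They then import two results from~\cite{Sincronia}: the primal-dual analysis of the order, and a bound on the greedy rate allocation. Finally, they bound $\alpha$ by three separate calculations.

\subsection{Contributions}

We prove the $4\alpha$ bound directly (Theorem~\ref{thm:main}), quoting no scheduling result. The algorithm splits the weights into $n$ layers, one for each of the $n$ coflows, and each layer is proportional to the mean processing times on a single port. If that port has mean load $M$, the policy pays at most $2\alpha M^2$ for the layer, and a competitor with fixed completion orders pays at least $M^2/2$. This is the whole argument.

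The relaxation and its dual disappear because the two policies are compared layer by layer. The stochastic parallel inequalities disappear because we take the expectation of each completion time \emph{before} weighting it, so that no product of random variables ever occurs. In particular, the flow sizes may be dependent and need only have finite means. The three calculations of $\alpha$ become three choices of a convex function in Lemma~\ref{lem:convex}, which needs no independence either.

The ingredients are classical. Splitting the weights is the local ratio technique of Bar-Yehuda and Even~\cite{BE85}, which is equivalent to the primal-dual schema~\cite{BR05} and was applied to completion-time objectives in, for instance,~\cite{Mestre10}. Our layers are the nonzero dual variables of~\cite{MQSSU10}, whose deterministic analysis is the closest to ours. The bound $M^2/2$ is a weak form of Queyranne's inequality~\cite{Queyranne93}. That the expected cost of a fixed sequence depends only on the means goes back to Rothkopf~\cite{Rothkopf66}. The two-port argument for greedy allocation is that of~\cite{SG18,Sincronia}, and bounding an expected maximum through a convex function is standard~\cite[Section~2.5]{BLM13}. What we add is the observation that these steps alone give the stochastic theorem.

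We also clarify the class of competitors. In~\cite{BP25}, order-based policies are stated to have completion orders that do not depend on the sizes, and the proof there relies on this. The class is also said to contain all priority policies. This cannot include greedy priority policies: we show that the $4\alpha$ bound is false against them (Proposition~\ref{prop:example}). For independent sizes with finite variances, our proof gives a weaker bound that holds against all policies (Proposition~\ref{prop:all}).

\subsection{Organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} describes the policy and proves the main theorem, and Section~\ref{sec:alpha} bounds $\alpha$. Section~\ref{sec:beyond}, on which the earlier sections do not depend, deals with unrestricted competitors. Section~\ref{sec:conclusion} concludes.

\section{Stochastic coflow scheduling}
\label{sec:model}

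A switch has a set $\cL$ of $L$ ports, and port $\ell$ has capacity $b_\ell>0$. Coflows $1,\dots,n$, with weights $w_k\ge 0$, are present at time $0$. Each is a nonempty finite set of flows. A flow has an ingress port, an egress port and a random nonnegative volume with finite positive mean; flows whose volume is almost surely zero are discarded. The joint law of the volumes is arbitrary.

A policy $r$ assigns rates to the flows over time so that the total rate on each port $\ell$ never exceeds $b_\ell$. Let $C_k(r)$ be the time at which the last flow of coflow $k$ finishes. The cost of $r$ is $\sum_k w_k\,\E[C_k(r)]$, with the convention $0\cdot\infty=0$.

The \emph{processing time} $P_{\ell,k}$ is the total volume of coflow $k$ on port $\ell$ divided by $b_\ell$, and $\mu_{\ell,k}=\E[P_{\ell,k}]$. Thus coflow $k$ uses port $\ell$ exactly when $\mu_{\ell,k}>0$.

We say that $r$ has \emph{fixed completion orders}, and write $r\in\cF$, if each port $\ell$ has a deterministic total order $\preceq_\ell$ on the coflows that use it, such that almost surely
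\[
j\preceq_\ell k \quad\Longrightarrow\quad \text{all flows of coflow $j$ on port $\ell$ are finished by time } C_k(r).
\]
Under an order-based policy in the sense of~\cite[Section~2]{BP25}, the flows on each port finish in an order that does not depend on the volumes. Ranking the coflows by their last flow on that port gives $\preceq_\ell$. Hence the class $\cR$ of order-based policies is contained in $\cF$. So is every policy that completes the coflows in one deterministic order, and every priority policy in which a flow waits for all higher-priority flows on its two ports to finish. A policy in $\cF$ may idle, share ports and know the volumes in advance.

\section{Sincronia on mean processing times}
\label{sec:main}

\subsection{The priority policy}

Algorithm~\ref{alg:order} is the ordering rule of~\cite{MQSSU10,Sincronia}, applied to the means as in~\cite{BP25}. It fills the priority order $\pi$ from the last position to the first. Ties are broken in any deterministic way.

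\begin{algorithm}
\caption{Priority order from mean processing times}
\label{alg:order}
\begin{algorithmic}[1]
\State $A\gets\{1,\dots,n\}$, and $v_k\gets w_k$ for all $k$
\For{$t=n,\dots,1$}
  \State $\ell_t\gets$ a port $\ell$ maximizing $\sum_{k\in A}\mu_{\ell,k}$
  \State $y_t\gets\min\{v_k/\mu_{\ell_t,k} : k\in A,\ \mu_{\ell_t,k}>0\}$, and $\pi(t)\gets$ a coflow attaining this minimum
  \State $v_k\gets v_k-y_t\,\mu_{\ell_t,k}$ for all $k\in A$
  \State $A\gets A\setminus\{\pi(t)\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Rates are then allocated \emph{greedily}. At time $0$ and whenever a flow finishes, the unfinished flows are scanned coflow by coflow, starting from $\pi(1)$ and in any order within a coflow. Each flow receives the smaller of the capacities still free on its two ports. With equal capacities this is the rule of~\cite{Sincronia}: a flow is served at full rate if both of its ports are free. We write $C_k$ for the completion time of coflow $k$ under this policy.

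Renumber the coflows so that $\pi(t)=t$. Then $A=\{1,\dots,t\}$ at the start of iteration $t$. Define
\begin{equation}
S_{\ell,t}=\sum_{k\le t}P_{\ell,k},\qquad
M_t=\max_\ell \E[S_{\ell,t}]=\sum_{k\le t}\mu_{\ell_t,k},\qquad
\alpha=\max_{t}\frac{\E[\max_\ell S_{\ell,t}]}{M_t}.
\label{eq:alpha}
\end{equation}
This is the parameter $\alpha$ of~\cite{BP25}.

\subsection{Performance guarantee}

\begin{theorem}
\label{thm:main}
For every policy $r$ with fixed completion orders, and in particular for every order-based policy,
\[
\sum_k w_k\,\E[C_k]\le 4\alpha\sum_k w_k\,\E[C_k(r)].
\]
\end{theorem}

\begin{proof}
By the choice of $y_t$, the residual weights $v_k$ stay nonnegative, so $y_t\ge0$. The residual weight of coflow $k$ is lowered in iterations $t=n,\dots,k$ and ends at $0$. Hence $w_k=\sum_{t\ge k}y_t\,\mu_{\ell_t,k}$, and for any $x_1,\dots,x_n\in[0,\infty]$,
\[
\sum_k w_k x_k=\sum_t y_t\sum_{k\le t}\mu_{\ell_t,k}\,x_k .
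\]
It therefore suffices to fix $t$, put $\ell=\ell_t$, and show that
\begin{equation}
\sum_{k\le t}\mu_{\ell,k}\,\E[C_k]\le 2\alpha M_t^2
\qquad\text{and}\qquad
\sum_{k\le t}\mu_{\ell,k}\,\E[C_k(r)]\ge \tfrac12 M_t^2 .
\label{eq:layer}
\end{equation}

Take a flow of a coflow $k\le t$, with ports $i$ and $o$. As long as it is unfinished, the greedy rule saturates $i$ or $o$ with flows of coflows $1,\dots,t$. These coflows can saturate $i$ for a total time of at most $S_{i,t}$, and $o$ for at most $S_{o,t}$. So the flow finishes by time $S_{i,t}+S_{o,t}$, whence $\E[C_k]\le2\,\E[\max_{\ell'}S_{\ell',t}]\le2\alpha M_t$. Since $\sum_{k\le t}\mu_{\ell,k}=M_t$, the first inequality follows.

Now let $k$ use port $\ell$. Under $r$, this port has carried all the data of the coflows $j\preceq_\ell k$ by time $C_k(r)$, so $C_k(r)\ge\sum_{j\preceq_\ell k}P_{\ell,j}$. The order is deterministic, so $\E[C_k(r)]\ge\sum_{j\preceq_\ell k}\mu_{\ell,j}$. Therefore
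\[
\sum_{k\le t}\mu_{\ell,k}\,\E[C_k(r)]
\ \ge\sum_{\substack{j,k\le t\\ j\preceq_\ell k}}\mu_{\ell,j}\,\mu_{\ell,k}
\ \ge\ \frac12\sum_{j,k\le t}\mu_{\ell,j}\,\mu_{\ell,k}
\ =\ \frac12M_t^2,
\]
because any two coflows using $\ell$ satisfy $j\preceq_\ell k$ or $k\preceq_\ell j$.
\end{proof}

\section{Upper bounds on $\alpha$}
\label{sec:alpha}

In this section, maxima and minima over $(\ell,k)$ range over the pairs with $\mu_{\ell,k}>0$. For these pairs let $U_{\ell,k}=P_{\ell,k}/\mu_{\ell,k}-1$, which has mean zero. Let $\mu_{min}=\min\mu_{\ell,k}$. When variances are finite, let $\sigma_{max}$ and $\eta_{max}$ be the largest standard deviation and the largest coefficient of variation of the $P_{\ell,k}$, so that $\eta_{max}\le\sigma_{max}/\mu_{min}$.

\begin{lemma}
\label{lem:convex}
If $\phi:\mathbb{R}\to[0,\infty)$ is convex and nondecreasing, then
$\phi(\alpha-1)\le L\max_{\ell,k}\E[\phi(U_{\ell,k})]$.
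\end{lemma}

\begin{proof}
Let $K=\max_{\ell,k}\E[\phi(U_{\ell,k})]$; by Jensen's inequality, $\phi(0)\le K$. Take $t$ attaining the maximum in the definition of $\alpha$, and put
\[
D_\ell=\frac{S_{\ell,t}-\E[S_{\ell,t}]}{M_t}=\sum_{k\le t:\ \mu_{\ell,k}>0}\frac{\mu_{\ell,k}}{M_t}\,U_{\ell,k}.
\]
The coefficients sum to at most $1$, so $D_\ell$ is a convex combination of the $U_{\ell,k}$ and $0$, and $\E[\phi(D_\ell)]\le K$. Also $S_{\ell,t}/M_t\le1+D_\ell$, so $\alpha-1\le\E[\max_\ell D_\ell]$. By Jensen's inequality again,
\[
\phi(\alpha-1)\le\E\big[\phi(\max_\ell D_\ell)\big]\le\sum_\ell\E[\phi(D_\ell)]\le LK.\qedhere
\]
\end{proof}

\subsection{Bounds from moments}

\begin{theorem}
\label{thm:moments}
Let $p>1$ and suppose that $m_p=\max_{\ell,k}\E|P_{\ell,k}-\mu_{\ell,k}|^p$ is finite. Then
\[
\alpha\le1+L^{1/p}\max_{\ell,k}\big(\E|U_{\ell,k}|^p\big)^{1/p}\le1+L^{1/p}\,\frac{m_p^{1/p}}{\mu_{min}}.
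\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:convex} with $\phi(x)=\max(x,0)^p$.
\end{proof}

This contains~\cite[Theorem~4]{BP25}. Taking $p=2$ and using Theorem~\ref{thm:main} gives the general guarantee announced in that paper.

\begin{corollary}
\label{cor:variance}
If the flow volumes have finite variances, the approximation ratio of the policy of Section~\ref{sec:main} with respect to $\cF$, and hence to $\cR$, is at most
\[
4\big(1+\sqrt L\,\eta_{max}\big)\le4\big(1+\sqrt L\,\sigma_{max}/\mu_{min}\big).
\]
\end{corollary}

\subsection{Bounds for specific distributions}

\begin{corollary}
\label{cor:specific}
Let $\eta>0$.
\begin{enumerate}
\item[(a)] If $\E[e^{sU_{\ell,k}}]\le e^{s^2\eta^2/2}$ for all $s>0$ and all pairs $(\ell,k)$, then $\alpha\le1+\eta\sqrt{2\log L}$.
\item[(b)] If every nonzero $P_{\ell,k}$ is gamma distributed with coefficient of variation at most $\eta$, then $\alpha\le c+\log\big(c+\sqrt{c^2-1}\big)$, where $c=1+\eta^2\log L$.
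\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:convex} with $\phi(x)=e^{sx}$, $s>0$.

(a) We get $s(\alpha-1)\le\log L+s^2\eta^2/2$. Choose $s=\sqrt{2\log L}/\eta$.

(b) A gamma variable $W$ with mean $1$ and variance $u\le\eta^2$ satisfies, for $s<\eta^{-2}$,
\[
\log\E[e^{sW}]=-u^{-1}\log(1-su)=\sum_{i\ge1}s^iu^{i-1}/i,
\]
which increases with $u$. Hence $s\alpha\le\log L-\eta^{-2}\log(1-s\eta^2)$. Let $z=\log(c+\sqrt{c^2-1})$, so that $\cosh z=c$, and choose $s\eta^2=1-e^{-z}$. This gives $(1-e^{-z})\alpha\le c+z-1$. Since $c+z\le\cosh z+\sinh z=e^z$, the right-hand side is at most $(1-e^{-z})(c+z)$.
\end{proof}

Part (b) with $\eta=\sigma_{max}/\mu_{min}$ is the gamma bound of~\cite{BP25}. Part (a) with $\eta=\eta_{max}$ is their bound on $\alpha$ for normal laws. Normal variables can be negative and so are not literally processing times, but Lemma~\ref{lem:convex} does not use the sign of $P_{\ell,k}$.

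\section{Competitors without fixed completion orders}
\label{sec:beyond}

Under the greedy rule, a flow can overtake a higher-priority flow that is blocked at its other port. A greedy priority policy therefore need not belong to $\cF$. This is harmless for the policy being analyzed, but it matters for the competitor.

\begin{proposition}
\label{prop:example}
For every $n\ge2$ there is an instance with $n$ coflows, unit capacities, independent bounded volumes, $\alpha=1$ and $1+\eta_{max}^2\le n$, in which the policy of Section~\ref{sec:main} costs at least $n/12$ times as much as the greedy rule with another priority order.
\end{proposition}

\begin{proof}
Take weights $2\ge w_1>\dots>w_n\ge1$. Coflow $k$ has a \emph{main} flow of volume $V_k$ from its own ingress port $i_k$ to a common egress port $o$. For $k\ge2$ it also has a \emph{side} flow of volume $k-1$ from $i_k$ to its own egress port $o_k$, which is scanned before the main flow. Under any priority order, the side flow thus blocks the main flow exactly until time $k-1$.

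The $V_k$ are independent, equal to $n^3$ with probability $1/n$ and to $1$ otherwise. Their mean $\mu$ lies in $[n^2,n^2+1]$. Moreover $\E[V_k^2]\le n^3\mu\le n\mu^2$, which gives $1+\eta_{max}^2\le n$.

Since all $V_j\ge1$, port $o$ carries the largest load of coflows $1,\dots,t$ in every realization. For $t\ge2$ it is the only port with the largest mean load, as $t\mu>\mu+t-1$. All coflows have the same mean on $o$, so Algorithm~\ref{alg:order} lowers the remaining weights equally and returns the order $1,\dots,n$. In particular, $\alpha=1$. In this order the main flows run one after another, because $\sum_{j<k}V_j\ge k-1$. Thus $C_k=\sum_{j\le k}V_j$, and the cost is at least $\mu n(n+1)/2\ge n^4/2$.

Let $r$ be the greedy rule with the order $n,\dots,1$. It serves main flow $k$ during $[k-1,k)$, since the main flows of higher priority are still blocked. So $C_k(r)=k$ if $V_k=1$. Port $o$ never idles before all main flows are finished, so $C_k(r)\le\sum_jV_j$ in all cases. Hence
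\[
\E[C_k(r)]\le n+\frac{n^3+(n-1)\mu}{n}\le 3n^2,
\]
and the cost of $r$ is at most $6n^3$.
\end{proof}

For $n>48$ this ratio exceeds $4\alpha$. Changing only the second inequality in~\eqref{eq:layer} gives a bound that holds against every policy.

\begin{proposition}
\label{prop:all}
If the volumes are independent and have finite variances, then every policy $r$, even a clairvoyant one, satisfies
\[
\sum_kw_k\,\E[C_k]\le8\alpha(1+\eta_{max}^2)\sum_kw_k\,\E[C_k(r)].
\]
\end{proposition}

\begin{proof}
Fix $t$ and $\ell=\ell_t$. Let $j,k$ range over the coflows in $\{1,\dots,t\}$ that use $\ell$, and put $W_k=P_{\ell,k}/\mu_{\ell,k}$. Ordering these coflows by their realized completion times under $r$ gives
\[
\sum_k\mu_{\ell,k}\,C_k(r)\ge\sum_k\mu_{\ell,k}^2W_k+\sum_{j<k}\mu_{\ell,j}\,\mu_{\ell,k}\min(W_j,W_k).
\]
For $j\ne k$ we have $(W_jW_k)^2\le\min(W_j,W_k)\cdot W_jW_k(W_j+W_k)$. Independence and the Cauchy--Schwarz inequality yield
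\[
1=\big(\E[W_jW_k]\big)^2\le\E[\min(W_j,W_k)]\cdot2(1+\eta_{max}^2).
\]
Hence $\sum_k\mu_{\ell,k}\,\E[C_k(r)]\ge M_t^2/\big(4(1+\eta_{max}^2)\big)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

In the instances of Proposition~\ref{prop:example} the ratio is at least $\alpha(1+\eta_{max}^2)/12$, so the extra factor has the right order in $\eta_{max}$.

\section{Concluding remarks}
\label{sec:conclusion}

The $4\alpha$ guarantee follows from the weight decomposition built by the algorithm and the two inequalities in~\eqref{eq:layer}. Randomness enters only through linearity of expectation and the definition of $\alpha$. The one essential hypothesis on the competitor is that its completion orders are fixed. The instances of Proposition~\ref{prop:example} have $\sqrt L\,\eta_{max}$ of order $n$, so they do not decide whether the bounds of Corollary~\ref{cor:variance} also hold against greedy priority policies. We leave that question open.

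\end{document}
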